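\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[inline,shortlabels]{enumitem}

\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\hB}{\mathcal{B}}
\newcommand{\hD}{\mathcal{D}}
\newcommand{\hL}{\mathcal{L}}
\newcommand{\hO}{\mathcal{O}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vtheta}{{\boldsymbol\theta}}
\newcommand{\vepsilon}{{\boldsymbol\epsilon}}

\begin{document}

\title{Proving Convergence of SAM with a Learned Radius by Comparing with One SGD Step}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Convergence of SAM with a Learned Radius}
\institute{}
\maketitle

\begin{abstract}
Sharpness-aware minimization (SAM) updates a model with a gradient taken at a perturbed point. The LETS-SAM algorithm of Wang, Jiang, Fu and Zhang learns the radius of this perturbation, and their main theorem is an explicit $\hO(1/\sqrt T)$ bound on the squared gradient norm. In this paper, we obtain this rate from one observation: a SAM step ends close to the SGD step on the same mini-batch, so the two steps reach almost the same loss. No expectation involving the SAM gradient has to be estimated.
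The theorem cannot be proved exactly as printed, since it is false in that form. Two of its coefficients must be doubled, and smoothness must be assumed for mini-batch losses, as the original proof does tacitly. We make these corrections and weaken nothing else. One-dimensional examples show that the statement fails if any one of them is omitted, and that both corrected coefficients are optimal.

\keywords{Sharpness-Aware Minimization \and Nonconvex Optimization \and Convergence Analysis}
\end{abstract}

\section{Introduction}

Sharpness-aware minimization (SAM)~\cite{foret} is a popular way to train neural networks that generalize well. It differs from stochastic gradient descent (SGD) in one respect: the mini-batch gradient is evaluated after an ascent step of length $\rho$. Since good values of $\rho$ are costly to find, Wang et al.~\cite{wang} introduce LETS-SAM, in which the radius $\rho_t$ is trained together with the parameters $\vtheta_t$.

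Their convergence result~\cite[Theorem 4]{wang} concerns a $\gamma$-smooth training loss $\hL$ with gradient norm at most $\zeta$ and sample-gradient variance at most $\sigma^2$. For batch size $b$, step size $\eta=1/(\gamma\sqrt T)$ and radii $\rho_t\le\kappa/\sqrt T$, it asserts that
\begin{align}
\min_{0\le t\le T-1}\bE\|\nabla\hL(\vtheta_t)\|^2
\le\frac{\gamma\bE\hL(\vtheta_0)+\gamma\zeta\kappa+\sigma^2/b+2\zeta^2+\gamma\kappa^2}{2\sqrt T}.
\label{eq:printed}
\end{align}
The proof expands the loss along the SAM step. It must therefore control the noise of the SAM gradient, its inner product with $\nabla\hL(\vtheta_t)$, and the full gradient at the perturbed point. This is delicate, because the perturbed point depends on the very batch that is evaluated there.

To avoid these estimates, in this paper, we move to the endpoint of the SGD step \emph{before} expanding the loss. The two endpoints are at most $\eta\gamma\rho_t$ apart and $\hL$ is $\zeta$-Lipschitz, so the move costs at most $\eta\gamma\zeta\rho_t$ for every batch. What remains is the usual computation for SGD.

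Our statement has to differ from \eqref{eq:printed} in two ways. First, the proof in~\cite{wang} replaces the descent coefficient $\eta(1+\gamma\eta)$ by $2\eta$, which is valid only for $T=1$, and \eqref{eq:printed} in fact fails for every $T\ge21$. Second, \cite{wang} assumes smoothness of the full loss, but its Claim~1 applies smoothness to a mini-batch loss. We state the hypothesis in the form in which it is used there. With smoothness of the full loss alone, no choice of numerical coefficients makes \eqref{eq:printed} true.

This paper makes three contributions:
\begin{enumerate*}[(i), itemjoin=\quad]
\item We prove the corrected theorem in a few lines, for every $T$ and every rule for choosing the radii within the stated bound. Two coefficients of \eqref{eq:printed} are doubled, one is kept, one is halved, and the last term disappears.
\item We show that neither doubled coefficient can be lowered.
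\item We show that mini-batch smoothness cannot be dropped.
\end{enumerate*}

\textbf{Notations.}
Vectors are boldface, $\|\cdot\|$ is the Euclidean norm, and $[\vv]^2$ is the entrywise square. We set $\vv/\|\vv\|=\mathbf 0$ if $\vv=\mathbf 0$. Every sample has a differentiable loss, and $\hL(\hB;\vtheta)$ is its average over a batch $\hB$ at $\vtheta\in\bR^d$. For the training set $\hD^{tr}$ we abbreviate $\hL(\vtheta)=\hL(\hD^{tr};\vtheta)$. Losses are nonnegative, as is implicit in~\cite{wang}.

\section{Related Work}

\textbf{Convergence of SAM.}
Andriushchenko and Flammarion~\cite{andriushchenko} prove an $\hO(1/\sqrt T)$ rate for SAM without gradient normalization, and Mi et al.~\cite{mi} treat normalized SAM with bounded gradients and a decaying radius. Closest to our setting, Li and Giannakis~\cite{li} assume Lipschitz mini-batch gradients and show that perturbations of length proportional to $1/\sqrt T$ give the SGD rate whatever their direction. Si and Yun~\cite{si} study a constant radius, including the case of a Lipschitz loss, and show that SAM may converge to a nonstationary point. Our stalling examples are instances of that phenomenon. Oikonomou and Loizou~\cite{oikonomou} weaken the noise assumption, and Rossi et al.~\cite{rossi} give an $\hO(\log T/\sqrt T)$ bound for another adaptive radius. Thus neither the rate nor its indifference to the perturbation direction is new here.

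\textbf{Inexact Gradient Methods.}
Deterministic SAM is analyzed as inexact gradient descent in~\cite{khanh,adly}. In the stochastic case, the shortest earlier route we know is the biased-SGD argument of Ajalloeian and Stich~\cite{ajalloeian}. To use it, one bounds the bias of the SAM gradient, bounds its variance, splits its second moment, and absorbs the cross term by a polarization identity under the condition $\eta\le1/\gamma$. Our proof replaces these four steps by one use of Lipschitz continuity, and it gives half the coefficient of $\gamma\bE\hL(\vtheta_0)$. It does rely on the bounded-gradient hypothesis of~\cite{wang}, which \cite{ajalloeian,li,oikonomou} do not need.

\textbf{Comparison Arguments.}
The SGD computation below is that of Ghadimi and Lan~\cite{ghadimi}. Comparing an algorithm with nearby auxiliary iterates is familiar from perturbed iterate analysis~\cite{mani}. Turning a distance between iterates into a difference of losses by Lipschitz continuity is standard in stability theory~\cite{hardt}. We have not seen these devices combined in this way to prove convergence of SAM.

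\section{Convergence of LETS-SAM}

In this section, we recall the algorithm (Section~\ref{sec:problem}), state the theorem (Section~\ref{sec:theorem}), and prove it (Section~\ref{sec:proof}).

\subsection{Problem Formulation}\label{sec:problem}

At iteration $t$, a batch $\hB_t$ of $b$ independent uniform samples is drawn from $\hD^{tr}$, independently of the past. (Sampling a batch without replacement only lowers the variance and is covered as well.) The parameters are updated by
\begin{align}
\vg_t=\nabla\hL(\hB_t;\vtheta_t),\qquad
\hat\vg_t=\nabla\hL(\hB_t;\vtheta_t+\vepsilon_t),\qquad
\vtheta_{t+1}=\vtheta_t-\eta\hat\vg_t,
\label{eq:update}
\end{align}
where $\vepsilon_t=\rho_t\vg_t/\|\vg_t\|$. LETS-SAM then uses a validation batch $\hB_t^{vl}$ to form the gap $\Delta_t(\vtheta)=\hL(\hB_t^{vl};\vtheta)-\hL(\hB_t;\vtheta)$, and changes the radius by a multiple of
\begin{align}
\Delta_t(\vtheta_{t+1})\,\nabla\Delta_t(\vtheta_{t+1})^\top
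\operatorname{diag}([\hat\vg_t]^2)\,\vu_t,
\label{eq:radius}
\end{align}
where $\vu_t$ is a normalized training gradient. The convergence proof does not use \eqref{eq:radius}. The counterexamples use only that it vanishes when $\Delta_t\equiv0$ or $\hat\vg_t=\mathbf 0$.

\subsection{Theoretical Analysis}\label{sec:theorem}

The three assumptions below are required for all $\vtheta,\vtheta'\in\bR^d$. They are those of~\cite{wang}, with the first one stated for mini-batches.

\begin{assumption}[Smoothness]\label{ass:smooth}
Every mini-batch $\hB$ satisfies
$\|\nabla\hL(\hB;\vtheta)-\nabla\hL(\hB;\vtheta')\|\le\gamma\|\vtheta-\vtheta'\|$.
\end{assumption}

\begin{assumption}[Bounded variance]\label{ass:var}
A uniform sample $z$ from $\hD^{tr}$ satisfies
$\bE\|\nabla\hL(\{z\};\vtheta)-\nabla\hL(\vtheta)\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[Bounded gradients]\label{ass:grad}
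The full loss satisfies $\|\nabla\hL(\vtheta)\|\le\zeta$, that is, $\hL$ is $\zeta$-Lipschitz.
\end{assumption}

Averaging over batches shows that $\nabla\hL$ is $\gamma$-Lipschitz. Integrating along a segment then gives the standard inequality
\begin{align}
\hL(\vtheta+\vv)\le\hL(\vtheta)+\nabla\hL(\vtheta)^\top\vv+\frac\gamma2\|\vv\|^2.
\label{eq:taylor}
\end{align}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:smooth}--\ref{ass:grad} hold. Let $T\ge1$, $\eta=1/(\gamma\sqrt T)$, and $0\le\rho_t\le\kappa/\sqrt T$ for all $t<T$. However the radii are chosen, and in particular for LETS-SAM, the iterates \eqref{eq:update} satisfy
\begin{align}
\frac1T\sum_{t=0}^{T-1}\bE\|\nabla\hL(\vtheta_t)\|^2
\le\frac{\gamma\bE\hL(\vtheta_0)+\gamma\zeta\kappa}{\sqrt T}
+\frac{\sigma^2/b+\zeta^2}{2\sqrt T}.
\label{eq:main}
\end{align}
Hence the same bound holds for $\min_{0\le t\le T-1}\bE\|\nabla\hL(\vtheta_t)\|^2$.
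\end{theorem}

Table~\ref{tab:coef} compares \eqref{eq:main} with \eqref{eq:printed}. Our bound never exceeds twice the printed one, and it implies \eqref{eq:printed} itself whenever $\gamma\bE\hL(\vtheta_0)+\gamma\zeta\kappa\le\zeta^2+\gamma\kappa^2$.

\begin{table}[t]
\centering
\caption{Coefficient of each term, in units of $1/\sqrt T$.}
\label{tab:coef}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{lccccc}
\toprule
 & $\gamma\bE\hL(\vtheta_0)$ & $\gamma\zeta\kappa$ & $\sigma^2/b$ & $\zeta^2$ & $\gamma\kappa^2$\\
\midrule
Printed in~\cite{wang} & $1/2$ & $1/2$ & $1/2$ & $1$ & $1/2$\\
Necessary (Proposition~\ref{prop:coef}) & $\ge1$ & $\ge1$ & -- & -- & --\\
Theorem~\ref{thm:main} & $1$ & $1$ & $1/2$ & $1/2$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Proof}\label{sec:proof}

\begin{proof}[of Theorem~\ref{thm:main}]
We may assume $\bE\hL(\vtheta_0)<\infty$. By Assumption~\ref{ass:smooth}, the distance from $\vtheta_{t+1}$ to the SGD point $\vtheta_t-\eta\vg_t$ is $\eta\|\hat\vg_t-\vg_t\|\le\eta\gamma\rho_t$. Assumption~\ref{ass:grad} and then \eqref{eq:taylor} give
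\begin{align*}
\hL(\vtheta_{t+1})
&\le\hL(\vtheta_t-\eta\vg_t)+\eta\gamma\zeta\rho_t\\
&\le\hL(\vtheta_t)-\eta\nabla\hL(\vtheta_t)^\top\vg_t
+\frac{\gamma\eta^2}{2}\|\vg_t\|^2+\eta\gamma\zeta\rho_t.
\end{align*}
Given $\vtheta_t$, the ordinary mini-batch gradient $\vg_t$ has mean $\nabla\hL(\vtheta_t)$ and variance at most $\sigma^2/b$, so $\bE\|\vg_t\|^2\le\sigma^2/b+\zeta^2$. Taking expectations and dividing by $\eta=1/(\gamma\sqrt T)$, we obtain
\begin{align*}
\bE\|\nabla\hL(\vtheta_t)\|^2
\le\gamma\sqrt T\,\bigl(\bE\hL(\vtheta_t)-\bE\hL(\vtheta_{t+1})\bigr)
+\frac{\gamma\zeta\kappa}{\sqrt T}+\frac{\sigma^2/b+\zeta^2}{2\sqrt T}.
\end{align*}
Averaging over $t=0,\dots,T-1$ and using $\hL(\vtheta_T)\ge0$ yields \eqref{eq:main}. \qed
\end{proof}

\begin{remark}
The only property of the perturbation used is $\|\vepsilon_t\|\le\rho_t$. Both its length and its direction may depend on the current batch.
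\end{remark}

\begin{remark}
Smoothness of the full loss alone suffices if the descent batch $\hB_t$ is drawn afresh after $\vepsilon_t$ has been fixed. In the proof, replace $\vg_t$ by
$\hat\vg_t-\nabla\hL(\vtheta_t+\vepsilon_t)+\nabla\hL(\vtheta_t)$.
This vector is within $\gamma\rho_t$ of $\hat\vg_t$. Given $(\vtheta_t,\vepsilon_t)$, it has mean $\nabla\hL(\vtheta_t)$ and variance at most $\sigma^2/b$, so \eqref{eq:main} follows as before. LETS-SAM, however, uses one batch for both gradients.
\end{remark}

\section{Counterexamples}

In this section, we first show that the two doubled coefficients are forced, and then that mini-batch smoothness cannot be dropped. Neither result is needed for Theorem~\ref{thm:main}. Since \eqref{eq:printed} is an explicit inequality for each horizon, we fix $T$ before choosing the losses. Every example is a run of LETS-SAM, including its radius update, with
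\[
d=b=1,\qquad\theta_0=0,\qquad\eta=1/(\gamma\sqrt T),\qquad\rho_0=\kappa/\sqrt T.
\]

\subsection{Optimality of the Coefficients}

\begin{proposition}\label{prop:coef}
For every $T\ge21$, some run of LETS-SAM satisfies the hypotheses of Theorem~\ref{thm:main} and violates \eqref{eq:printed}. Moreover, let $c_1,c_2,c_3$ be absolute constants such that all runs satisfying these hypotheses obey
\begin{align}
\min_{0\le t\le T-1}\bE\|\nabla\hL(\vtheta_t)\|^2
\le\frac{c_1\gamma\bE\hL(\vtheta_0)+c_2\gamma\zeta\kappa+c_3(\sigma^2/b+\zeta^2+\gamma\kappa^2)}{\sqrt T}.
\label{eq:general}
\end{align}
Then $c_1\ge1$ and $c_2\ge1$.
\end{proposition}

\begin{proof}
For $M\ge0$, define
\[
\varphi_M(x)=\int_{-\infty}^x\max\bigl\{0,\,1-\operatorname{dist}(s,[-M,0])\bigr\}\,ds.
\]
Then $\varphi_M\ge0$ and $\varphi_M(0)=M+\frac12$. The derivative $\varphi_M'$ is $1$-Lipschitz, takes values in $[0,1]$, equals $1$ on $[-M,0]$, and vanishes at $1$.

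Let the training and validation sets consist of the same single sample, with loss $\hL(\theta)=\varphi_M(\gamma\theta)/\gamma$. Assumptions~\ref{ass:smooth}--\ref{ass:grad} hold with $\sigma=0$ and $\zeta=1$, and $\gamma\hL(\theta_0)=M+\frac12$. As $\Delta_t\equiv0$, the radius stays equal to $\kappa/\sqrt T$.

\underline{\textbf{Example 1}}: $M=\sqrt T$ and $\gamma=\kappa=1$.

Each step decreases $\theta_t$ by an amount in $[0,1/\sqrt T]$. Thus $\theta_t\in[-M,0]$ and $\hL'(\theta_t)=1$ for all $t\le T$, so the left side of \eqref{eq:printed} is $1$. Its right side is $\frac12+\frac9{4\sqrt T}$, which is less than $1$ for $T\ge21$. The right side of \eqref{eq:general} tends to $c_1$ as $T\to\infty$, so $c_1\ge1$.

\underline{\textbf{Example 2}}: $M=0$, $\gamma=T$ and $\kappa=1/\sqrt T$.

Here $g_0=1$ and $\gamma\rho_0=1$, so $\hat g_0=\varphi_0'(1)=0$. By induction, $\theta_t=0$ and $\hL'(\theta_t)=1$ for all $t$. Since $\gamma\hL(\theta_0)=\frac12$, $\gamma\zeta\kappa=\sqrt T$ and $\gamma\kappa^2=1$, the right side of \eqref{eq:general} tends to $c_2$. Hence $c_2\ge1$. \qed
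\end{proof}

\subsection{Role of Mini-Batch Smoothness}

\begin{proposition}\label{prop:smooth}
Suppose that Assumption~\ref{ass:smooth} is imposed only on the full loss. For every $T\ge1$, some run of LETS-SAM satisfies the resulting hypotheses with $\gamma=\zeta=\kappa=b=1$ and $\sigma=\hL(\theta_0)=3$, and yet has $\hL'(\theta_t)=1$ for all $t$. Hence no valid bound depending only on these constants and $T$ can tend to zero as $T\to\infty$.
\end{proposition}

\begin{proof}
Put $\rho=1/\sqrt T$ and $\omega=\pi/(2\rho)$. Take two training samples with losses
\[
\ell_\pm(\theta)=3+\sin\theta\pm h(\theta),\qquad
h(\theta)=\frac{2\sin(\omega\theta)+\cos(\rho)\cos(\omega\theta)}{\omega}.
\]
They are nonnegative because $|h|\le6/\pi<2$. Their average $\hL(\theta)=3+\sin\theta$ is $1$-smooth and $1$-Lipschitz. Since $h'(\theta)=2\cos(\omega\theta)-\cos(\rho)\sin(\omega\theta)$ is at most $3$ in absolute value, Assumption~\ref{ass:var} holds with $\sigma=3$.

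Suppose that $\theta_t=0$ and $\rho_t=\rho$. We have $\ell_+'(0)=3$ and $\ell_-'(0)=-1$, so the perturbed point is $\rho$ for the first sample and $-\rho$ for the second. As $h'(\pm\rho)=\mp\cos\rho$,
\[
\ell_+'(\rho)=\cos\rho+h'(\rho)=0,\qquad
\ell_-'(-\rho)=\cos\rho-h'(-\rho)=0.
\]
Thus $\hat g_t=0$ whichever sample is drawn, and by \eqref{eq:update} and \eqref{eq:radius} neither the parameter nor the radius changes. By induction, $\hL'(\theta_t)=\hL'(0)=1$ for all $t$. \qed
\end{proof}

\section{Conclusion}

In this paper, we derive the convergence rate of LETS-SAM by comparing each update with the SGD update on the same batch. The perturbation adds the single term $\gamma\zeta\kappa/\sqrt T$ to the SGD bound, and the rule that learns the radius plays no part. The inequality printed in~\cite{wang} is false. Theorem~\ref{thm:main} is its corrected form, and each respect in which it is weaker is justified by an explicit counterexample.

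\begin{thebibliography}{14}

\bibitem{adly}
Adly, S., Le, B.K.: Stationarity floors and vanishing perturbations in sharpness-aware minimization. Preprint arXiv:2608.06692 (2026)

\bibitem{ajalloeian}
Ajalloeian, A., Stich, S.U.: On the convergence of {SGD} with biased gradients. Preprint arXiv:2008.00051 (2020)

\bibitem{andriushchenko}
Andriushchenko, M., Flammarion, N.: Towards understanding sharpness-aware minimization. In: ICML (2022)

\bibitem{foret}
Foret, P., Kleiner, A., Mobahi, H., Neyshabur, B.: Sharpness-aware minimization for efficiently improving generalization. In: ICLR (2021)

\bibitem{ghadimi}
Ghadimi, S., Lan, G.: Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM Journal on Optimization (2013)

\bibitem{hardt}
Hardt, M., Recht, B., Singer, Y.: Train faster, generalize better: Stability of stochastic gradient descent. In: ICML (2016)

\bibitem{khanh}
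Khanh, P.D., Luong, H.C., Mordukhovich, B.S., Tran, D.B.: Fundamental convergence analysis of sharpness-aware minimization. In: NeurIPS (2024)

\bibitem{li}
Li, B., Giannakis, G.B.: Enhancing sharpness-aware optimization through variance suppression. In: NeurIPS (2023)

\bibitem{mani}
Mania, H., Pan, X., Papailiopoulos, D., Recht, B., Ramchandran, K., Jordan, M.I.: Perturbed iterate analysis for asynchronous stochastic optimization. SIAM Journal on Optimization (2017)

\bibitem{mi}
Mi, P., Shen, L., Ren, T., Zhou, Y., Sun, X., Ji, R., Tao, D.: Make sharpness-aware minimization stronger: A sparsified perturbation approach. In: NeurIPS (2022)

\bibitem{oikonomou}
Oikonomou, D., Loizou, N.: Sharpness-aware minimization: General analysis and improved rates. In: ICLR (2025)

\bibitem{rossi}
Rossi, A., Campelo, F., Oliveira, G.L.: One size does not fit all: Curvature-aware adaptive perturbation for {SAM}. Preprint arXiv:2610.20415 (2026)

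\bibitem{si}
Si, D., Yun, C.: Practical sharpness-aware minimization cannot converge all the way to optima. In: NeurIPS (2023)

\bibitem{wang}
Wang, X., Jiang, W., Fu, S., Zhang, Y.: Enhancing sharpness-aware minimization by learning perturbation radius. In: ECML PKDD (2024). Theorem and proof cited from Appendix B of arXiv:2408.08222

\end{thebibliography}
\end{document}
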